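Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# Short proofs of Rubinov's existence theorems for potential operators, and a counterexample on the sphere

**Abstract.** We give short, self-contained proofs, under the original hypotheses, of the main existence theorems of Rubinov's 1966 note (its Theorems 4 and 4′). Their application to $x=\lambda BB^*Fx$ on the image of a ball (Theorem 5′) is obtained from one identity, without cones or a multiplier rule. Two assertions of the note need correction. The uniqueness clause of Theorem 5′ holds when $\lambda$ is normalized or $B$ is injective, but not in general. Theorem 5, on the image of a sphere, holds when $B$ is not injective or its domain is finite-dimensional. It is false in general, even for compact $B$ and a potential that is smooth on the whole space.

---

Let $\Omega$ be a nonempty subset of a real Banach space $X$. Let $f$ be a real functional that has a Gâteaux gradient $Fx\in X^*$ at every $x\in\Omega$. We recall three notions from Rubinov's note [1].

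1. The cone $M_y(\Omega)$ of *admissible directions* at $y\in\Omega$ consists of the limits of sequences $u_s$ such that $y+\alpha_su_s\in\Omega$ for some positive $\alpha_s\to0$.

2. The set $\Omega$ is *pseudoconvex* if the following holds whenever $y\in\Omega$ and $h\in X^*$ is nonnegative on $M_y(\Omega)$. If $h$ is positive somewhere on this cone, then $h\ge0$ on $\Omega-y$. If $h$ vanishes on the cone, then either $h\ge0$ on $\Omega-y$ or $h\le0$ on $\Omega-y$. In both cases, therefore, $y$ minimizes or maximizes $h$ on $\Omega$.

3. *Property* $(*)$ means that each functional $h=Fx$, $x\in\Omega$, has exactly one minimum point $G_\Omega h$ and exactly one maximum point $H_\Omega h$ on $\Omega$.

Continuity and semicontinuity are needed only relative to $\Omega$ and along sequences. We use the Weierstrass principle: a lower semicontinuous functional attains its minimum on a compact set, and a weakly lower semicontinuous one attains it on a weakly compact set. Indeed, the limit of a convergent subsequence of a minimizing sequence is a minimum point. In the weak case such a subsequence exists because weakly compact sets are weakly sequentially compact (Eberlein–Šmulian). No result of [1] is used.

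We begin with the main theorem of [1] and its convex companion.

**Theorem 1** ([1], Theorem 4). *Let $\Omega$ be pseudoconvex with property $(*)$, and let $f$ be Fréchet differentiable at each point of $\Omega$. Assume that either* a) *$\Omega$ is compact, or* b) *$\Omega$ is weakly compact and $f$ is weakly lower or upper semicontinuous. Then at least one of the equations $x=G_\Omega Fx$, $x=H_\Omega Fx$ is solvable.*

**Theorem 1′** ([1], Theorem 4′). *Let $\Omega$ be convex with property $(*)$. If $\Omega$ is weakly compact and $f$ is weakly lower (upper) semicontinuous, then $x=G_\Omega Fx$ (respectively $x=H_\Omega Fx$) is solvable. Both equations are solvable if $\Omega$ is weakly compact and $f$ is weakly continuous, or if $\Omega$ is compact and $f$ is continuous.*

**Proof of both theorems.** Replacing $f$ by $-f$ interchanges the two equations. By the Weierstrass principle it is therefore enough to consider a minimum point $y$ of $f$ on $\Omega$. (In case a) of Theorem 1, Fréchet differentiability makes $f$ continuous.) If $y+\alpha_su_s\in\Omega$, $u_s\to u$ and $0<\alpha_s\to0$, then

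$$Fy(u)=\lim_{s\to\infty}\frac{f(y+\alpha_su_s)-f(y)}{\alpha_s}\ge0. \tag{1}$$

The equality holds for all such sequences when the derivative is Fréchet, and for constant $u_s$ when it is Gâteaux.

In Theorem 1, (1) says that $Fy\ge0$ on $M_y(\Omega)$. By pseudoconvexity $y$ minimizes or maximizes $Fy$ on $\Omega$, so $y=G_\Omega Fy$ or $y=H_\Omega Fy$. In Theorem 1′, take $u_s=x-y$ with any $x\in\Omega$. Then (1) says that $y$ minimizes $Fy$ on $\Omega$, so $y=G_\Omega Fy$. ∎

Formula (1) needs only a local minimum, so the same lines prove the necessary conditions in Theorems 1–3′ of [1].

We pass to the application. Let $H\ne\{0\}$ be a real Hilbert space, and let $D_r$ and $S_r$ be its closed ball and sphere of radius $r>0$ about the origin. Let $B:H\to X$ be a bounded linear operator with dense range, so that $B^*:X^*\to H$ is injective. We seek pairs $(\lambda,x)$ such that

$$x=\lambda BB^*Fx,\qquad x\in B(S_r). \tag{2}$$

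Call a solution *normalized* if $|\lambda|\,\|B^*Fx\|=r$. When $B$ is injective every solution is normalized, since $x=Bz$ then gives $z=\lambda B^*Fx$.

**Theorem 2** ([1], Theorem 5, with an added hypothesis). *Let $\Omega=B(S_R)$, and let $f$ be Fréchet differentiable with $Fx\ne0$ at each $x\in\Omega$. Assume that either* a) *$B$ is compact, or* b) *$f$ is weakly lower or upper semicontinuous. Assume in addition that*

$$\ker B\ne\{0\}\quad\text{or}\quad\dim H<\infty. \tag{3}$$

*Then (2) has a normalized solution for $r=R$.*

**Theorem 2′** ([1], Theorem 5′, with uniqueness among normalized solutions). *Let $\Omega=B(D_R)$, let $Fx\ne0$ on $\Omega$, and let $0<r\le R$.*

1) *If $f$ is weakly lower (upper) semicontinuous, then (2) has a normalized solution with $\lambda<0$ (respectively $\lambda>0$).*

2) *Normalized solutions of both signs exist if $f$ is weakly continuous, or if $f$ is continuous and $B$ is compact.*

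3) *If $f$ is convex (concave), then (2) has exactly one normalized solution with $\lambda<0$ (respectively $\lambda>0$).*

**Proof of Theorem 2′.** By passing to $-f$, it suffices to treat $\lambda<0$. For $v\in H\setminus\{0\}$ and $w=-rv/\|v\|$, expanding the square gives

$$(v,z-w)=\frac{\|v\|}{2r}\left(\|z-w\|^2+r^2-\|z\|^2\right). \tag{4}$$

This is positive for every $z\in D_r$ other than $w$.

In each case $f\circ B$ is weakly lower semicontinuous along sequences in $D_r$. Indeed, $B$ preserves weak convergence, a compact $B$ turns it into norm convergence, and a convex $f$ satisfies $f(x')\ge f(x)+Fx(x'-x)$. Since $D_r$ is weakly compact, $f\circ B$ has a minimum point $z$ there.

Put $v=B^*F(Bz)\ne0$. The derivative of $f\circ B$ at $z$ along the segment towards $w$ is $(v,w-z)$, and it is nonnegative. By (4), $z=w$. Hence $x=Bz$ solves (2) with $\lambda=-r/\|v\|$.

Now let $f$ be convex, and let $(\lambda,x)$ be any normalized solution with $\lambda<0$. For $v=B^*Fx$ we have $x=Bw$, and (4) gives

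$$f(Bz)-f(Bw)\ge(v,z-w)>0\qquad(z\in D_r,\ z\ne w).$$

So $w$ is the only minimum point of $f\circ B$ on $D_r$. This determines $x$, and then $\lambda$. ∎

**Proof of Theorem 2.** If $\ker B\ne\{0\}$, each point of $D_R$ can be moved to $S_R$ along the kernel. Thus $B(S_R)=B(D_R)$, and Theorem 2′ applies.

If $\dim H<\infty$, let $z$ minimize the continuous function $f\circ B$ on $S_R$, and put $v=B^*F(Bz)\ne0$. For $e\in S_R$ orthogonal to $z$, differentiating along $z\cos t+e\sin t$ at $t=0$ gives $(v,e)=0$. Hence $z=\pm Rv/\|v\|$, and it remains to apply $B$. ∎

Neither change to the statements of [1] can simply be omitted. For the uniqueness clause, take $H=\mathbb R^2$, $X=\mathbb R$, $B(s,t)=s$ and $f(x)=x$. Then $x=\lambda$ solves (2) for every $\lambda\in[-r,0)$.

Theorem 5 of [1] is stated without (3), as a consequence of the main theorem. But when (3) fails, $B(S_R)$ is not weakly closed, so the main theorem does not apply. Indeed, $0\notin B(S_R)$, while $B(Re_n)\to0$ weakly for an orthonormal sequence $e_n$.

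In case b) the familiar operator without eigenvalues already refutes the assertion: take $H=X=L^2[1,2]$, $B=I$ and $f(x)=\frac12\int_1^2t\,x(t)^2\,dt$. The next example satisfies a) and b) together.

**Theorem 3.** *Let $H=X=\ell^2$, and put*

$$(Bz)_k=k^{-1/4}z_k,\qquad f(x)=\frac{\sum_{k\ge1}k^{-7/4}x_k}{1+2\|Bx\|^2}.$$

*Then $B$ is compact and injective with dense range, and $f$ is infinitely Fréchet differentiable on $X$ and weakly continuous on bounded sets. Moreover $Fx\ne0$ on $B(S_1)$, but (2) has no solution for $r=1$.*

**Proof.** The first sentence is clear from the formulas. Put $g=f\circ B$, so that

$$g(z)=\frac{\sum k^{-2}z_k}{1+2q},\qquad q=\sum\frac{z_k^2}{k}.$$

Since $B$ is injective, it suffices to show that $\operatorname{grad}g(z)=B^*F(Bz)$ is never a multiple of $z\in S_1$, the zero multiple included.

Suppose that it is. Then for some $\mu$ and all $k$,

$$k^{-2}-4g(z)z_k/k=\mu z_k.$$

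Multiplying by $z_k$ and summing gives $\mu=g(z)(1-2q)$. Put $\nu=(2q-1)/4$, so that $\nu\le1/4$. The equations become $4g(z)\,k(1-\nu k)z_k=1$, whence

$$k(1-\nu k)z_k=(1-\nu)z_1\ne0\qquad(k\ge1). \tag{5}$$

If $\nu\le0$, then (5) gives $|z_k|\le|z_1|/k$. This leads to the contradiction

$$1\le z_1^2\sum k^{-2}<2z_1^2\le2q=1+4\nu\le1.$$

If $\nu>0$, put $m=\lfloor1/\nu\rfloor\ge4$. Then $m(1-\nu m)\ge0$ and

$$(1-\nu)-m(1-\nu m)=(m-1)\bigl(\nu(m+1)-1\bigr)>0.$$

So (5) gives $|z_m|\ge|z_1|$. Discarding nonpositive terms, we obtain

$$2\nu=\sum\Bigl(\frac1k-\frac12\Bigr)z_k^2\le\frac{z_1^2}{2}+\Bigl(\frac1m-\frac12\Bigr)z_m^2\le\frac1m<\frac2{m+1}<2\nu,$$

again a contradiction. ∎

We conclude with a comparison with earlier work. The note [1] prints no proofs, and I know of no later published ones. Its order of statements indicates a chain of three necessary conditions leading to the main theorem. Inequality (1) is classical. For tangent cones it goes back to Peano (see [4]), and for convex sets [1] refers to Demyanov and Rubinov [2]. The proof of Theorems 1 and 1′ condenses that chain to one limit. It contains no new idea, and I do not claim that it is essentially simpler than the argument a specialist would reconstruct from [1].

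The saving is in Theorem 2′, which [1] presents as part of a generalization of Vainberg's Theorems 15.1–15.4 in [3]. To deduce it from the main theorem, one must verify compactness and property $(*)$ for $B(D_r)$, compute $G_\Omega$ and $H_\Omega$, and then treat uniqueness. The usual route through spherical extrema (see [5] and the introduction of [6]) applies the Lagrange multiplier rule to a $C^1$ functional. On that route one must also exclude interior extrema and find the sign of the multiplier. Here (4) gives the norm of $z$, the equation, the value of $\lambda$ and uniqueness, using only a Gâteaux derivative.

The comparison point $w$ is the one used in the Frank–Wolfe method [7], and (4) expresses the well-known strong convexity of the ball. Both ideas are applied to spheres by Balashov, Polyak and Tremba [8]. Smooth functions without critical points on infinite-dimensional Hilbert manifolds are known to be plentiful [9]. Theorem 3 requires in addition an extension to the ball that is weakly continuous, and I have not seen this example elsewhere.
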